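# The Price of Node Gating by Marking and Pigeonhole

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Xiao, Meng, Li and Yuan on the number of attention heads that a node-gated architecture needs to rewire its circuits. Their proof reduces the question to cover-free families and then quotes the theorems of Sperner, D'yachkov–Rykov and Bassalygo. We replace the first by a direct count and the other two by one lemma, whose proof uses the binomial theorem and one application of the pigeonhole principle. Unlike the shortest earlier proofs we know, it needs no induction, deletion process or antichain inequality, and no binomial coefficient has to be inverted. A variant of the argument gives the asymptotic constant $e/4$ in the cover-free bound, where D'yachkov and Rykov obtained $1/2$.

## 1 Introduction

Attention heads in a Transformer are linked by virtual weights, which are fixed once training ends (Elhage et al., 2021). Xiao et al. (2026) ask how many heads it takes to imitate a changing wiring when the only freedom is to switch heads on and off. For $r$ readers choosing among $w$ writers, their answer is $N(w,r-1)$ heads per reader, where $N(w,t)$ is the least number of points that support a $t$-cover-free family of $w$ sets.

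The reduction to cover-free families is brief. The difficulty lies in the growth of $N(w,t)$, above all in the bound $\Omega(t^2\log w/\log t)$, which they take from the literature. D'yachkov and Rykov (1982) proved this bound by a recurrence. Combinatorial proofs followed from Ruszinkó (1994), Füredi (1996), and Alon and Asodi (2005). The last two are the simplest we know. Both go through a sequence of sets, track what remains after each one, and end with an inequality that must still be solved for $N$.

We show that the sequence is unnecessary. We mark one representative for each small set of points and take *any* $\lfloor t/2\rfloor+1$ unmarked sets. One of them is covered by the others together with $\lceil t/2\rceil$ marked sets. As in the earlier proofs, the last step cuts a set into small pieces, an idea of Erdős, Frankl and Füredi (1985). Section 4 separates what is inherited from what is removed.

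The resulting proof covers every case of the theorem with explicit constants and invokes no result from extremal set theory.

## 2 Node-Gated Circuits

**Writers, readers and gates.** We use the model of Xiao et al. (2026, Appendix A.2). There are $w$ writers and $r\ge2$ readers, and reader $j$ has its own set $H_j$ of heads. A fixed matrix $\bar C_{ih}$, the virtual weight, links writer $i$ to head $h$. At each token, a *node-gated* architecture chooses a scalar $g_i$ for each writer and a scalar $g'_h$ for each head. A writer or head is *on* if its scalar is nonzero, and head $h$ *receives* writer $i$ if $g_ig'_h\bar C_{ih}\ne0$.

A *task* is a map $\pi:[r]\to[w]$. It is *realized* if the gates can be chosen so that, for every $j$, the set of writers received by the heads of $H_j$ is exactly $\{\pi(j)\}$.

**Definition 2.1** (Kautz and Singleton, 1964). Sets $B_1,\dots,B_w$ are *$t$-cover-free* if $B_i\not\subseteq\bigcup_{i'\in J}B_{i'}$ whenever $i\notin J$ and $|J|\le t$. We write $N(w,t)$ for the least size of a ground set on which such sets exist.

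Taking $J=\emptyset$ shows that the sets are nonempty. The function $N(w,t)$ is nondecreasing in $t$, and the family of singletons gives $N(w,t)\le w$.

**The number of heads.** The following is Theorem 2.4 of Xiao et al., with its asymptotic statements made explicit.

**Theorem 2.2.** *A node-gated architecture that realizes every task has at least $N(w,r-1)$ heads for each reader, and some such architecture has exactly that many. Moreover:*

*(i) $N(w,1)=\log_2w+O(\log\log w)$ as $w\to\infty$;*

*(ii) $N(w,t)>\dfrac{t^2\log w}{16\log t}$ for $2\le t\le\sqrt w$;*

*(iii) $w/16<N(w,t)\le w$ for $t>\sqrt w$.*

To see where cover-free families enter, fix a reader and let $B_i$ consist of its heads that are linked to writer $i$. The reader can isolate $i$ from a set $J$ of writers in use elsewhere exactly when the sets indexed by $J$ fail to cover $B_i$. Appendix A.1 proves the first sentence of the theorem in this way. Section 3 proves (i)–(iii).

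## 3 Method

### 3.1 Mark, Pick and Cut

We need one standard estimate. If $m\ge1$ and $N\le km$, the binomial theorem gives

$$\sum_{j\le k}\binom Nj\;\le\;\sum_{j}\binom Nj m^{k-j}\;=\;m^k\Big(1+\frac1m\Big)^{N}\;\le\;(em)^k. \tag{1}$$

**Lemma 3.1.** *Let $t\ge2$ and $k\ge1$ be integers. If $w\ge t^{2k}$, then $N(w,t)>kt^2/4$.*

*Proof.* Let $B_1,\dots,B_w$ be sets on $N\le kt^2/4$ points. We find one that is covered by at most $t$ others. Call a set of points *small* if it has at most $k$ elements.

**Mark.** For each small set that lies in some $B_i$, mark one such index $i$. By (1), at most $(et^2/4)^k<3w/4$ indices are marked. Hence more than $w/4\ge t/2$ are unmarked.

**Pick.** Take any $\lfloor t/2\rfloor+1$ unmarked indices and call their sets the team. The *private part* of a team member consists of its points that lie in no teammate. The private parts are disjoint, so some member $B_i$ has at most $N/(t/2)\le kt/2$ private points.

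**Cut.** Cut these points into $\lceil t/2\rceil$ small sets. Each lies in $B_i$, so it also lies in a set whose index is marked and therefore differs from $i$. These marked sets and the $\lfloor t/2\rfloor$ teammates cover $B_i$. ∎

### 3.2 The Three Regimes

*Proof of Theorem 2.2(i)–(iii).* We use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

(i) Let $w\ge2$ and $N=N(w,1)$. The $w$ sets are distinct and nonempty, so $N\ge2$ and $w\le2^N$. On $N-1$ points, the sets of size $\lceil(N-1)/2\rceil$ are $1$-cover-free. They form a largest one of the $N$ size classes, so minimality of $N$ gives $w>2^{N-1}/N$. Thus $N-\log_2(2N)<\log_2w\le N$, which implies (i).

(ii) Apply Lemma 3.1 with $k=\lfloor\log w/(2\log t)\rfloor\ge1$.

(iii) For $w\ge4$, Lemma 3.1 with $k=1$ gives

$$N(w,t)\ge N(w,\lfloor\sqrt w\rfloor)>\lfloor\sqrt w\rfloor^2/4\ge w/16.$$

For $w<4$, use $N(w,t)\ge1$. The singletons give the upper bound. ∎

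### 3.3 A Sharper Constant

This subsection is not needed for Theorem 2.2. Since the team in Lemma 3.1 is arbitrary, we may draw it at random, which shrinks the bound on the private part by a factor of about $e$. We may also mark fewer sets, by confining each piece to one block of a fixed partition. These two changes give the following bound, proved in Appendix A.2.

**Proposition 3.2.** *For every $\varepsilon>0$ there is a $K$ such that, for all $t\ge K$ and $w\ge t^K$,*

$$N(w,t)\ge\Big(\frac e4-\varepsilon\Big)\frac{t^2\log w}{\log t}.$$

## 4 Connections to Prior Work

Table 1 compares Lemma 3.1 with the proof of Füredi (1996), which the survey of Wei (2023) names as the simplest, and with that of Alon and Asodi (2005, Lemma 2.8).

*Table 1. Three proofs of $N=\Omega(t^2\log w/\log t)$. An own subset of a member is a subset that lies in no other member.*

| | Füredi | Alon–Asodi | Lemma 3.1 |
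|---|---|---|---|
| First factor of $t$ | Order $t+1$ members, bound the new points of each, and sum | Delete large members repeatedly, bound the number of rounds, and check that the remainder is cover-free | Private parts are disjoint |
| Second factor of $t$ | Cut into pieces | Cut into pieces | Cut into pieces |
| Counting | Three classes of members, with an antichain bound for two of them | Own subsets in the modified family | One mark per small set |
| Final inequality | $N$ in both arguments of a binomial coefficient | $N$ in both arguments of a binomial coefficient | $N>kt^2/4$ |

**What is inherited.** Cutting a set into pieces that lie in other members is the own-subset method of Erdős, Frankl and Füredi (1985). Our unmarked sets play the part of Füredi's members without a small own subset, and splitting $t$ into two halves follows Ruszinkó and Alon–Asodi. The reduction in Appendix A.1 is that of Xiao et al.

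**What is removed.** The earlier proofs are already short, and ours shares their underlying principle. The saving is that one symmetric pigeonhole step replaces the sequential part, so the family is never ordered or modified. Marking handles members of all sizes alike. Fixing $k$ from $w$ at the outset gives a bound that holds all the way to $t=\sqrt w$, so Bassalygo's theorem is not needed. For comparison, Clementi et al. (2001) obtain a bound uniform in both parameters by combining the theorems of Füredi and Bassalygo.

**Constants.** Theorem 2.2 concerns orders of growth, and exact values are known at both ends. Sperner (1928) determines $N(w,1)$. Following Huang and Liu (2026), Hu and Zhang (2026) prove $N(w,t)\ge\min\{w,(t+1)^2\}$ from a theorem on critical hypergraphs. We neither use nor reprove these results.

In the middle regime, the asymptotic constants of Ruszinkó, Füredi and D'yachkov–Rykov are $1/8$, $1/4$ and $1/2$ (Abdi and Bshouty, 2016). Lemma 3.1 gives $1/8$ as $k\to\infty$, and Proposition 3.2 gives $e/4\approx0.68$. We know of no earlier constant above $1/2$. Both devices added in Proposition 3.2 have precedents. Averaging over random members appears in work on generalized cover-free families (D'yachkov et al., 1989; Engel, 1996), and fixed blocks of coordinates appear in bounds for frameproof codes (Staddon et al., 2001).

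## 5 Conclusion

The cost of rewiring by node gating rests on one statement: among $t^{2k}$ sets on at most $kt^2/4$ points, some set is covered by at most $t$ others. Marking, picking and cutting exhibit such a cover, and with it a task that the architecture cannot realize. The same steps improve the leading constant, although they leave the factor $\log t$ in the denominator.

## A Remaining Proofs

### A.1 Full statement and proof of the reduction

For each reader $j$, put $B^j_i=\{h\in H_j:\bar C_{ih}\ne0\}$. The following statement, Theorem A.2 of Xiao et al., contains the first sentence of Theorem 2.2.

**Theorem A.1.** *A node-gated architecture realizes every task if and only if $B^j_1,\dots,B^j_w$ are $(r-1)$-cover-free for each $j$. Consequently $N(w,r-1)$ heads per reader are necessary and sufficient.*

*Proof.* We claim that a task $\pi$ is realized if and only if

$$B^j_{\pi(j)}\setminus\bigcup_{i\in\pi([r])\setminus\{\pi(j)\}}B^j_i\ \ne\ \emptyset\qquad\text{for every }j. \tag{2}$$

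If $\pi$ is realized, all writers in $\pi([r])$ are on. A head of $H_j$ that receives $\pi(j)$ is on and receives no other writer, so it lies in the set in (2). Conversely, if (2) holds, switching on just the writers in $\pi([r])$ and one head from each of these sets realizes $\pi$.

For fixed $j$, as $\pi$ varies, the pair $(\pi(j),\,\pi([r])\setminus\{\pi(j)\})$ ranges over exactly the pairs $(i,J)$ with $i\notin J$ and $|J|\le r-1$. This proves the equivalence, and hence $|H_j|\ge N(w,r-1)$.

For sufficiency, give each reader a copy of an $(r-1)$-cover-free family on $N(w,r-1)$ heads. These supports arise from actual projections with head dimension $d$. Let writer $i$ write to the $i$-th block of $\mathbb R^{wd}$, and let $h\in H_j$ read the sum of the blocks $i$ with $h\in B^j_i$. Then $\bar C_{ih}=I_d$ if $h\in B^j_i$, and $\bar C_{ih}=0$ otherwise. ∎

### A.2 Proof of Proposition 3.2

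**Setting.** Put

$$s=\lfloor t/2\rfloor,\quad c=\lceil t/\ln t\rceil,\quad b=t-s-c,\quad m=esb\,(1-1/t),\quad q=\lceil m/c\rceil,$$

with $t$ large enough that $b\ge1$. As $t\to\infty$,

$$m=(e/4-o(1))\,t^2\qquad\text{and}\qquad\ln(eq)=(1+o(1))\ln t. \tag{3}$$

Let $B_1,\dots,B_w$ be $t$-cover-free on $N=N(w,t)$ points, and put $k=\lceil N/m\rceil$. Since $N\le km\le ckq$, the points can be divided into $c$ blocks of at most $kq$ points each. Now call a set *small* if it has at most $k$ points and lies within one block.

**Mark.** For each small set that lies in some $B_i$, mark one such $i$. By (1), applied to each block, at most $c(eq)^k$ indices are marked. Suppose, for a contradiction, that at least $t^2$ indices are unmarked.

**Pick.** Draw unmarked indices $i_0,\dots,i_s$ independently and uniformly, and put $P=B_{i_0}\setminus(B_{i_1}\cup\dots\cup B_{i_s})$. If $p_x$ is the fraction of unmarked sets that contain the point $x$, then

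$$\mathbb E|P|=\sum_xp_x(1-p_x)^s\le\sum_xp_xe^{-sp_x}\le\frac N{es}\le kb\,(1-1/t).$$

The event $i_0\notin\{i_1,\dots,i_s\}$ has probability at least $1-s/t^2\ge1-1/t$. Some outcome in this event therefore has $|P|\le kb$. Fix such an outcome.

**Cut.** Cutting within each block $I$ divides $P$ into

$$\sum_I\big\lceil|P\cap I|/k\big\rceil\le b+c=t-s$$

small sets. Each lies in $B_{i_0}$ and hence in a marked set. These marked sets and $B_{i_1},\dots,B_{i_s}$ cover $B_{i_0}$. There are at most $t$ of them and none has index $i_0$, a contradiction.

**The bound.** It follows that $w<t^2+c(eq)^k\le2t^2(eq)^k$, and so

$$N>m(k-1)>m\,\frac{\ln w-\ln(2eqt^2)}{\ln(eq)}.$$

Since $\ln(2eqt^2)=O(\ln t)$, the numerator is $(1-O(1/K))\ln w$ when $w\ge t^K$. Together with (3), this proves the proposition for $K$ large enough. ∎
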